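# Asymptotically Tight Bounds for Arrival Times in the Covering Canadian Traveller Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Covering Canadian Traveller Problem ($k$-CCTP), a traveller must visit all $n$ vertices of a known complete metric graph in which at most $k$ unknown edges are blocked. We measure a route by a norm of its arrival times. This includes their sum, the total latency, for which the optimal competitive ratio on general graphs is linear in $k$.

For complete metric graphs and all $n$ and $k$, we determine the optimal ratio up to an absolute constant factor. We do so for deterministic algorithms under every symmetric norm, and for randomized algorithms against an oblivious adversary under every $\ell_p$-norm. For total latency and $k<n$, the two ratios are $\Theta(k^{1/3})$ and $\Theta(k^{1/6})$. Our algorithms are given $k$ and the norm, and they call the recent constant-competitive exploration algorithm of Baligács, Coester and Zbysiński. The lower bounds hold for points on a line.

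## 1 Introduction

The Canadian Traveller Problem (CTP) of Papadimitriou and Yannakakis [15] asks for a short route between two vertices of a known graph in which some edges are blocked. A blockage becomes visible only from an endpoint of its edge. In the covering version of Huang and Liao [12], the graph is complete and metric, and every vertex has to be visited. With at most $k$ blocked edges, the problems are called $k$-CTP and $k$-CCTP. As usual, blockages are permanent and leave the graph connected.

For the length of the tour, $k$-CCTP is now understood up to constant factors. Hahn and Xefteris [11] reduced it to the Online Graph Exploration problem, for which Baligács, Coester and Zbysiński [4] recently gave a constant-competitive algorithm.

In applications such as repair and rescue, however, one cares about how long the locations wait. A short tour may reach almost all of them at its very end. Offline, one repeatedly follows a short path through as many locations as possible [6, 10]. Online, such a path may be hidden behind a few unblocked edges, and everybody waits while the traveller looks for them. On general graphs this forces a competitive ratio linear in $k$, even with randomization [1, 18]. We determine what it costs in the model of $k$-CCTP.

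**Our Contribution.** Let the cost be a symmetric norm of the arrival times, and let $\varphi(x)$ be the norm of a $0/1$-vector with $\min\{\lceil x\rceil,n\}$ ones. We prove that the optimal deterministic competitive ratio is $\Theta(\rho)$, where

$$\rho=\min_{R\in\{1,\dots,n\}}\left(R+\frac{\varphi(k/R)}{\varphi(R)}\right).\tag{1}$$

For the $\ell_p$-norms with $1\le p<\infty$, we also determine the optimal randomized ratio against an oblivious adversary.

| $\ell_p$-norm | Deterministic | Randomized |
|---|---|---|
| $k<n$ | $\Theta\big(k^{1/(p+2)}\big)$ | $\Theta\big(k^{1/(2p+4)}\big)$ |
| $1\le k\le\binom n2$ | $\Theta\big(\min\{k^{1/(p+2)},\,n^{1/(p+1)}\}\big)$ | $\Theta\big(k^{1/(2p+4)}+\min\{k/n,\,n^{1/(p+1)}\}\big)$ |

All hidden constants are absolute, and the algorithms know $k$ and the norm. The first row includes the range $k<n-1$ assumed in [12]. There, randomization reduces the competitive ratio to its square root. For $k$-CTP, and for latency on general graphs, it gains less than a factor of two.

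For the maximum norm, (1) gives $\rho=2$. This recovers the constant ratio for tour length that follows from [4], and we do not improve that constant.

## 2 Related Work

**Online Graph Exploration Problem.** The problem was posed by Kalyanasundaram and Pruhs [13]. The ratio $O(\log n)$ of Nearest Neighbor [16] was lowered to $O(\log n/\log\log n)$ by Baligács [3] and Klimm [14], and then to a constant [4]. Baligács [2] proved a deterministic lower bound of $4$. On cycles, randomization improves the optimal constant [5]. All these results concern tour length.

**Canadian Traveller Problem.** Westphal [17] showed that the optimal deterministic ratio for $k$-CTP is $2k+1$, and that randomized algorithms cannot beat $k+1$. Our lower bounds adapt his idea of hiding one usable route among many identical ones.

**Covering Canadian Traveller Problem.** Huang and Liao [12] obtained the ratio $O(\sqrt k)$ by following a fixed tour in rounds and skipping vertices behind blocked edges. Hahn and Xefteris [11] obtained $O(\log k)$ by combining one such round with graph exploration. We take from [12] the shortcutting and the idea of counting blockages per round, and from [11] the use of exploration as a subroutine.

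**Minimum Latency.** Concatenating routes of doubling length, each covering many vertices, goes back to Blum et al. [6]. Golovin et al. [10] applied this method to all symmetric norms, and Farhadi, Toriello and Tetali [8] studied the $\ell_p$ case further. See also [7] for total latency.

The closest online work treats total latency on general graphs with $k$ blocked edges. Zhang et al. [18] proved a deterministic lower bound of $2k+1$. Akbari and Shiri [1] matched it and proved a randomized lower bound of $k+1$. We know of no earlier bound sublinear in $k$ for latency on complete metric graphs.

## 3 Preliminaries

**Definition of $k$-CCTP with Arrival Times.** We are given a complete graph $G$ on $n\ge2$ vertices, positive edge lengths $d$ satisfying the triangle inequality, a source $s$, and an integer $1\le k\le\binom n2$. At most $k$ edges are blocked, and the other edges form a connected spanning subgraph $H$.

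The traveller walks in $H$ from $s$ at unit speed and may revisit vertices. At each visited vertex, they see which incident edges are blocked. The *arrival time* of a vertex is the time of its first visit. The cost of a walk that visits all vertices is a given norm of the vector of arrival times.

**Symmetric Norms.** A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on non-negative vectors. The function $\varphi$ is non-decreasing, and $\varphi(jx)\le j\varphi(x)$ for every positive integer $j$.

**Competitive Ratio.** Let $OPT$ be the minimum cost of a walk when $H$ is known. An algorithm is $\alpha$-competitive if its cost $ALG$ satisfies $\mathbb E[ALG]\le\alpha\cdot OPT$ on every instance. The instance does not depend on the algorithm's random choices.

**The Online Graph Exploration Problem.** An agent must visit all vertices of an unknown connected undirected graph with non-negative weights and return to the start. At each visited vertex, it learns the neighbors and the incident edge weights. By [4, Theorem 1], there is a deterministic algorithm whose tour is at most $c$ times as long as a shortest one, for an absolute constant $c$.

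Let $H_\lambda$ be the spanning subgraph of $H$ formed by the edges of length at most $\lambda$. The procedure $\mathrm{Explore}(v,\lambda)$ runs the algorithm of [4] from $v$ on the component of $v$ in $H_\lambda$, ignoring all earlier knowledge. It costs at most $2c$ times the weight of a minimum spanning tree of that component.

**Garg's Algorithm.** Given a weighted graph and an integer $j$, Garg's algorithm [9] finds in polynomial time a tree on $j$ vertices whose weight is at most twice the minimum.

**The Optimal Walk.** Fix an optimal walk. Let $S_t$ be the set of vertices it has visited by time $t$, and let $m(t)=n-|S_t|$. We call an unvisited vertex *$t$-accessible* if $H$ contains a path of length at most $t$ from $s$ to it whose other vertices are all visited. The traveller can recognize these vertices.

**Lemma 1.** *The following hold for all $t,\lambda>0$ and at every moment.*

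1. *If $S_t$ contains an unvisited vertex, then some vertex is $t$-accessible.*
2. *One can compute a possibly empty path $\mathrm{Route}(t)$ in $G$ of length at most $4t$. Its vertices are unvisited and within distance $t$ of $s$, and it omits at most $m(t)$ unvisited vertices.*
3. *A minimum spanning forest of $H_\lambda$ has weight at most $t+\lambda\,m(t)$.*

*Proof.* For (1), take the first unvisited vertex on the optimal walk.

For (2), run Garg's algorithm for every $j$ on the subgraph of $G$ induced by the unvisited vertices within distance $t$ of $s$. Keep the largest tree found that has weight at most $2t$. By the triangle inequality, the unvisited vertices of $S_t$ form a path of length at most $t$ in this subgraph. Hence our tree has at least as many vertices as that path. Listing its vertices in preorder gives $\mathrm{Route}(t)$.

For (3), the set $S_t$ is spanned by a prefix of the optimal walk of length at most $t$. Let $e(x)$ be the number of edges of this prefix that are longer than $x$. Then $H_x$ has at most $1+e(x)+m(t)$ components. By Kruskal's algorithm, a minimum spanning forest of $H_\lambda$ therefore has at most $e(x)+m(t)$ edges longer than $x$. Integrating over $x\in[0,\lambda]$ gives the bound. ∎

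## 4 Minimizing Arrival Times via Graph Exploration

In this section, we settle the deterministic case. Suppose that we may spend time $O(Rt)$ to catch up with what the optimal walk has done by time $t$.

One option is to explore along edges of length at most $t$. This fails only if there is much to explore, and then the optimal walk has many late vertices too. A second option is to follow $\mathrm{Route}(t)$ with shortcuts, $R$ times over. Each skipped vertex uses up a blocked edge, so we fall behind by at most $k/R$ vertices. Our algorithm does both.

**Theorem 2.** *For every $R\in\{1,\dots,n\}$, there is a deterministic algorithm that is $O\big(R+\varphi(k/R)/\varphi(R)\big)$-competitive for every symmetric norm.*

*Proof.* Let $t_0$ be the length of a shortest unblocked edge at $s$, and let $t_j=2^jt_0$. The algorithm runs the following phase for $t=t_0,t_1,\dots$ until all vertices are visited.

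> **Algorithm 1: one phase of ExploreAndShortCut**
>
> 1. Run $\mathrm{Explore}(s,t)$. If its next move would raise its cost above $4cRt$, abandon it and retrace its steps to $s$.
> 2. Repeat the following round $R$ times, stopping early if no vertex is $t$-accessible.
>    - Walk to a $t$-accessible vertex along a path of length at most $t$, and then compute $P=\mathrm{Route}(t)$.
>    - Take the vertices of $P$ in order. Move to each one if the edge from the current position is unblocked, and skip it otherwise.
>    - Retrace the round to $s$.

Put $C=8c+38$. We use the following lemma, which is proved below.

**Lemma 3.** *A phase costs at most $CRt$ and leaves at most $m(t)+k/R$ vertices unvisited. If $m(Rt)\le R$, then Step 1 alone leaves at most $m(t)$ vertices unvisited.*

In particular, the algorithm terminates. For $\tau\ge t_0$, the first phase with $t\ge\tau$ has $t\le2\tau$, so it ends by time $4CR\tau$.

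Let $x_1\ge\dots\ge x_n$ and $o_1\ge\dots\ge o_n$ be the sorted arrival times of the algorithm and of the optimal walk. We have $x_n=o_n=0$, and $o_i\ge t_0$ for $i<n$. Also, $m(t)\le i-1$ whenever $t\ge o_i$.

By the second part of Lemma 3, a phase with $t\ge\max\{o_i,o_R/R\}$ leaves at most $i-1$ vertices unvisited. Hence

$$x_i\le4C\,(R\,o_i+o_R)\qquad\text{for all }i.\tag{2}$$

Let $q=\lfloor k/R\rfloor$. By the first part, a phase with $t\ge o_{i-q}$ also leaves at most $i-1$ vertices unvisited. Hence

$$x_i\le4CR\,o_{i-q}\qquad\text{for all }i>q.\tag{3}$$

We apply (2) to the coordinates $i\le q$ and (3) to the others. Symmetry and monotonicity of the norm give

$$ALG\le4C\,\big(2R\cdot OPT+o_R\,\varphi(k/R)\big).$$

Since $OPT\ge o_R\,\varphi(R)$, the theorem follows. ∎

*Proof of Lemma 3.* Step 1 costs at most $8cRt$. In a round, the accessible vertex is within distance $2t$ of the first vertex of $P$. By the triangle inequality, the round costs at most $2(t+2t+4t)=14t$. This proves the cost bound.

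If $m(Rt)\le R$, then by Lemma 1(3) a minimum spanning forest of $H_t$ weighs at most $2Rt$. So Step 1 is completed. It visits all of $S_t$, because $S_t$ lies in the component of $s$ in $H_t$.

Finally, let $u$ vertices be unvisited after the phase. If Step 2 stopped early, then $u\le m(t)$ by Lemma 1(1). Otherwise, by Lemma 1(2), each of the $R$ rounds skipped at least $u-m(t)$ vertices. A skipped vertex stays unvisited during its round and has a blocked edge to a vertex first visited in that round. These edges are therefore distinct over all rounds, and $R\,(u-m(t))\le k$. ∎

We next show that the bound is tight for every symmetric norm.

*Remark.* Our lower bounds place many vertices at each of two or three points of a line. To obtain positive distances, replace each point by an interval of length $\varepsilon$, keep the gaps between them, and spread the vertices over their interval. No distance decreases, so our lower bounds on arrival times remain valid. The costs of our offline walks converge to the stated values as $\varepsilon\to0$.

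**Theorem 4.** *For all $n$, $k$ and every symmetric norm, every deterministic algorithm has competitive ratio $\Omega(\rho)$, even on a line.*

*Proof.* Let $a=\lfloor\rho/2\rfloor$. We may assume $a\ge4$. Since $\rho\le n+1$, we have $a\le n$. Let $M=\min\{\lceil k/a\rceil,n\}$. By (1),

$$\varphi(M)\ge(\rho-a)\,\varphi(a)\ge a\,\varphi(a).$$

As $\varphi(3a)\le3\varphi(a)$, this implies $M>3a$.

Place $M-1$ *far* vertices at the point $1$ and all other vertices, including $s$, at $0$. For each of the first $a$ far vertices that the algorithm visits, block all its edges to other far vertices. This is consistent with everything seen before, and it blocks at most $a(M-1)\le k$ edges.

After each of these $a$ vertices, the traveller must return to $0$. The other $M-1-a\ge M/2$ far vertices are thus reached after time $2a$, and

$$ALG\ge2a\,\varphi(M/2)\ge a\,\varphi(M).$$

An offline walk visits the vertices at $0$ first, then those $M-1-a$ far vertices at time $1$, and the remaining $a$ vertices by time $2a+1$. Hence $OPT\le\varphi(M)+3a\,\varphi(a)\le4\varphi(M)$. ∎

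**Corollary 5.** *For every symmetric norm, the optimal deterministic ratio is $\Theta(\rho)$. For the $\ell_p$-norm with $1\le p<\infty$, it is $\Theta(\min\{k^{1/(p+2)},n^{1/(p+1)}\})$. Moreover, a single deterministic algorithm is $O(k^{1/3})$-competitive for all symmetric norms at once.*

*Proof.* The first claim combines Theorems 2 and 4.

For the second, let $\mu$ be the stated minimum. If $R<\mu$, then $\min\{k/R,n\}\ge\mu^{p+1}$, so $\varphi(k/R)/\varphi(R)\ge\mu$. If $R=\lceil\mu\rceil$, then $\min\{\lceil k/R\rceil,n\}\le2R^{p+1}$, so this quotient is at most $2R$. Hence $\mu\le\rho\le6\mu$.

For the third, take $R=\lceil k^{1/3}\rceil$ and use $\varphi(k/R)\le\varphi(R^2)\le R\,\varphi(R)$. ∎

## 5 Improving the Ratio via Random Sampling

The adversary of Theorem 4 relies on knowing which far vertices are tried first. A random far vertex would probably belong to the large group. This suggests exploring from random vertices instead of from $s$ alone.

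With many starting points, we can restrict the exploration to much shorter edges. By Lemma 1(3), the adversary then needs many more late vertices to make it expensive. The difficulty is to reach all the starting points cheaply. For this, we cut $\mathrm{Route}(t)$ into blocks of about $\sqrt k$ vertices, so that most edges inside a typical block are unblocked.

**Theorem 6.** *For all $n$, $k$ and $1\le p<\infty$, there is a randomized algorithm that is $O(k^{1/(2p+4)}+k/n)$-competitive for the $\ell_p$-norm.*

*Proof.* Set

$$\theta=2^{-p-4},\qquad\Delta=\big\lceil2\sqrt k/\theta\big\rceil,\qquad R=\big\lceil2^{10}\,k^{1/(2p+4)}+8k/n\big\rceil.$$

Let $\beta(v)$ be the number of blocked edges at $v$. We say that $w$ is *free from* $v$ if $w=v$ or the edge $\{v,w\}$ is unblocked. A vertex is *good* for a set $B$ if it has at most $\theta|B|$ blocked edges to $B$.

As before, we run phases for $t=t_0,t_1,\dots$ until all vertices are visited.

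> **Algorithm 2: one phase of SampleAndExplore**
>
> 1. Let $b$ be the number of unvisited vertices. Set $r=\lceil b/R^{p+1}\rceil$ and $\lambda=t/r$. Compute $P=\mathrm{Route}(t)$, and then run $\mathrm{Explore}(s,\lambda)$.
> 2. Repeat $R$ times: walk to a $t$-accessible vertex along a path of length at most $t$, and return to $s$. If there is no such vertex, end the phase.
> 3. Among these $R$ vertices, let $y$ minimize $\beta$, and walk to $y$ along the same path as before. Let $Z$ be the set of vertices that are free from $y$ and within distance $t$ of $s$. Move to a uniformly random $z\in Z$.
> 4. If $0<|P|<\Delta$, treat $P$ as a single *block* with *anchor* $z$, and probe it $R$ times.
> 5. If $|P|\ge\Delta$, cut $P$ into consecutive blocks with sizes in $[\Delta,2\Delta)$. For each block $B$ in order:
>    - If the current position is not good for $B$, skip $B$.
>    - Otherwise, move to a vertex chosen uniformly among those of $B$ that are free from the current position. Make it the anchor of $B$, and probe $B$ $R$ times.
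> 6. Retrace the phase to $s$.
>
> **Probing $B$.** Draw $w\in B$ uniformly at random. If $w$ is free from the anchor, move to $w$, run $\mathrm{Explore}(w,\lambda)$ unless this component was already explored in this phase, and return to the anchor.
>
> **Budget.** If a move would raise the total cost of the calls to Explore in this phase above $4cRt$, jump to Step 6.

We first bound the cost of a phase. The calls to Explore cost at most $4cRt$. Steps 2 and 3 cost at most $2Rt+3t$. The moves from $z$ through the anchors cost at most $2t+4t$. The round trips of the probes cost at most $4Rt$ in Step 4. In Step 5 they cost at most $8Rt$, since the blocks are disjoint subpaths of $P$. Including Step 6, the phase costs at most $(8c+38)Rt=CRt$.

Once $t$ exceeds $n$ times the diameter of $G$, Step 1 visits all of $H$ within the budget. So the number of phases is bounded. The progress of a phase is given by the following lemma, which is proved below.

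**Lemma 7.** *Condition on any history before a phase, with $b$ vertices unvisited. The expected number of unvisited vertices after the phase is at most*

$$2m(t)+R^p\,m(Rt)+2^{-p-1}\,b.$$

Let $u_j$ be the expected number of unvisited vertices after phase $j$. Put $t_{-1}=t_0/2$ and $u_{-1}=n-1=m(t_{-1})$, and define $A=\sum_{j\ge-1}u_j\,t_j^p$.

Every doubling sequence $(\tau_j)$ satisfies $\sum_jm(\tau_j)\,\tau_j^p\le2\,OPT^p$. Indeed, a vertex with optimal arrival time $o$ contributes $\sum_{\tau_j<o}\tau_j^p\le2o^p$. We multiply the bound of Lemma 7 by $t_j^p$, sum over $j$, and apply this to the sequences $(t_j)$ and $(Rt_j)$. We obtain

$$A\le4\,OPT^p+2\,OPT^p+A/2,$$

so $A\le12\,OPT^p$.

A vertex first visited in phase $j$ was unvisited after phase $j-1$, and it is reached by time $2CRt_j=4CRt_{j-1}$. Thus $\mathbb E[ALG^p]\le(4CR)^pA$. Jensen's inequality gives $\mathbb E[ALG]\le48CR\cdot OPT$. ∎

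*Proof of Lemma 7.* We begin with the easy cases. If $m(t)\ge n/2$, then $b\le2m(t)$. If $m(Rt)>Rr$, then $b\le rR^{p+1}\le R^p\,m(Rt)$. So assume that neither holds.

By Lemma 1(3), a minimum spanning forest of $H_\lambda$ now weighs at most $Rt+\lambda Rr=2Rt$. No component is explored twice, so the budget is never exceeded.

The optimal walk covers $S_t$ within length $t=r\lambda$, and hence uses fewer than $r$ edges longer than $\lambda$ to do so. Therefore $S_t$ meets at most $r$ components of $H_\lambda$, one of which is explored in Step 1. If $r=1$, or if Step 2 ends the phase, then all of $S_t$ is visited and we are done. Steps 1 and 2 are deterministic, so we may assume that Step 3 is reached and that

$$b>R^{p+1},\qquad r-1\le b/R^{p+1}.\tag{4}$$

Call a vertex *pending* if it lies in $S_t$ and its component of $H_\lambda$ has not yet been explored in this phase. A vertex that is unvisited after the phase lies outside $S_t$, or was omitted by $P$, or is a pending vertex of some block. There are at most $2m(t)$ vertices of the first two kinds. To count the third kind, we divide the blocks into three classes.

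*Lost blocks.* A block is *lost* if it is skipped or if its anchor is not good for it. So for every lost block, $z$ or some anchor is not good for it. The blocks for which a given vertex $v$ is not good have total size at most $\beta(v)/\theta$.

Since $\sum_v\beta(v)\le2k$, we have $\beta(y)\le2k/R\le n/4$. The set $S_t$ has more than $n/2$ vertices, all within distance $t$ of $s$. Hence $|Z|\ge n/4$ and $\mathbb E[\beta(z)]\le8k/n\le R$. Using $R^p\ge2^{10p}\ge\theta^{-2}$ and (4), the expected total size of the blocks lost through $z$ is at most

$$R/\theta\le\theta R^{p+1}\le\theta b.$$

Further anchors exist only in Step 5, where $b\ge\Delta$. There, each vertex becomes an anchor with probability at most $1/((1-\theta)\Delta)\le2/\Delta$. The expected total size of the blocks lost through these anchors is at most

$$\frac2\Delta\cdot\frac{2k}\theta\le\theta\Delta\le\theta b.$$

*Unfinished blocks.* A block $B$ is *unfinished* if it is not lost and has more than $2\theta|B|$ pending vertices at the end of the phase. Call a probe of $B$ *promising* if the anchor is good for $B$ and, just before $w$ is drawn, $B$ has more than $2\theta|B|$ pending vertices.

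Conditioned on the past, a promising probe reaches a pending vertex with probability at least $\theta$. It then explores a new component that meets $S_t$, which can happen at most $r-1$ times. Hence the expected number of promising probes is at most $(r-1)/\theta$.

All $R$ probes of an unfinished block are promising. Every block has fewer than $2\Delta\le6\sqrt k/\theta$ vertices. By (4), the expected total size of the unfinished blocks is at most

$$\frac{6\sqrt k}{\theta}\cdot\frac{r-1}{\theta R}\le\frac{6\sqrt k}{\theta^2R^{p+2}}\;b\le\theta b.$$

The last step uses $R^{p+2}\ge2^{10p+20}\sqrt k\ge6\sqrt k/\theta^3$.

*Other blocks.* Together, these contain at most $2\theta b$ pending vertices.

In total, the blocks contain at most $5\theta b\le2^{-p-1}b$ pending vertices in expectation. ∎

Two families of instances give the matching lower bound.

**Theorem 8.** *For all $n$, $k$ and $1\le p<\infty$, every randomized algorithm for the $\ell_p$-norm has competitive ratio*

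$$\Omega\big(k^{1/(2p+4)}+\min\{k/n,\;n^{1/(p+1)}\}\big),$$

*even on a line.*

*Proof.* We treat the two terms separately. For each, we give a distribution of instances and an upper bound on $OPT$ that holds for all of them. By averaging, it suffices to bound the expected cost of deterministic algorithms. In both cases we may assume that the parameter $a$ is at least $2$.

*The second term.* Let $a=\lfloor\frac12\min\{k/n,n^{1/(p+1)}\}\rfloor$. Place $s$ at $0$ and all other vertices at $1$. Designate $a$ of the latter as *doors*, and choose one *true* door uniformly at random. Block all edges from $s$ to non-doors. At each false door, block all edges except the one to $s$. This blocks at most $an\le k$ edges.

The order in which the algorithm tries the doors is fixed until it finds the true one. It reaches the $i$-th door no earlier than time $2i-1$. So with probability at least $1/2$, none of the $n-1-a\ge n/2$ non-doors at $1$ is reached before time $a$. Thus $\mathbb E[ALG]\ge\frac a4\,n^{1/p}$.

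An offline walk reaches the true door and the non-doors at time $1$, and the false doors by time $2a$. Since $(2a)^{p+1}\le n$, we get $OPT\le n^{1/p}+2a\cdot a^{1/p}\le2n^{1/p}$. The ratio is $\Omega(a)$.

*The first term.* Let $a=\lfloor\frac12k^{1/(2p+4)}\rfloor$ and $h=\lceil a^{p+1}\rceil$. At the point $1$, place *clusters* $K_1,\dots,K_a$ of $h$ vertices each. At the point $1+1/a$, place $a-1$ *gates*, where gate $i$ consists of two sets $A_i$ and $A_i'$ of $a$ doors each.

The number of these vertices is at most $3a^{p+2}<\sqrt k<n$. Place all remaining vertices, including $s$, at $0$. The unblocked edges are:

- all edges with an endpoint at $0$, and all edges inside a cluster;
- for each $i<a$, all edges between $K_i$ and $A_i$, and all edges between $A_i'$ and $K_{i+1}$;
- for each $i<a$, one *hidden* edge between $A_i$ and $A_i'$, chosen uniformly and independently.

No blocked edge has an endpoint at $0$, so fewer than $k$ edges are blocked.

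An offline walk visits the vertices at $0$ and then passes through the clusters along the hidden edges, finishing by time $3$. On its way back, it visits each of the fewer than $2a^2$ doors at cost $2/a$, finishing by time $4a+5\le7a$. Therefore

$$OPT\le3(ah)^{1/p}+7a\,(2a^2)^{1/p}\le17\,(ah)^{1/p}.$$

Now follow the algorithm up to time $a/20$. A gate is *open* once an endpoint of its hidden edge has been visited. A *trial* is a first visit to a door of a gate that is not yet open. Such a door is entered along an edge of length at least $1/a$, so there are at most $a^2/20$ trials.

At most $a/10$ gates receive more than $a/2$ trials. While a gate is not open, each endpoint of its hidden edge is uniformly distributed over the unvisited doors on its side. So each of the first $\lfloor a/2\rfloor$ trials at a gate opens it with conditional probability at most $2/a$. The expected number of open gates is thus at most

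$$\frac a{10}+\frac2a\cdot\frac{a^2}{20}=\frac a5.$$

The traveller crosses from $0$ to the other two points at most $a/20$ times. Each such excursion meets an interval of clusters, and all gates inside this interval are open. The number of clusters entered is therefore at most the number of excursions plus the number of open gates. This is at most $a/4$ in expectation.

By Markov's inequality, with probability at least $1/2$, at least $a/2$ clusters are untouched at time $a/20$. Hence

$$\mathbb E[ALG]\ge\frac12\cdot\frac a{20}\left(\frac{ah}2\right)^{1/p}\ge\frac a{80}\,(ah)^{1/p},$$

and the ratio is again $\Omega(a)$. ∎

**Corollary 9.** *For the $\ell_p$-norm with $1\le p<\infty$, the optimal randomized ratio is $\Theta\big(k^{1/(2p+4)}+\min\{k/n,n^{1/(p+1)}\}\big)$.*

*Proof.* Use Theorem 6 if $k/n\le n^{1/(p+1)}$, and Corollary 5 otherwise. Theorem 8 gives the lower bound. ∎

Finally, the same arguments settle the case in which no map is given.

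**Corollary 10.** *Consider Online Graph Exploration with positive weights and known $n$, where the cost is the $\ell_p$-norm of the arrival times and $1\le p<\infty$. The optimal deterministic and randomized ratios are both $\Theta(n^{1/(p+1)})$.*

*Proof.* Inequality (2) needs only Step 1 of Algorithm 1, which uses neither the map nor the triangle inequality. It gives $ALG\le4C\,(R+(n/R)^{1/p})\cdot OPT$, and we take $R=\lceil n^{1/(p+1)}\rceil$. Conversely, an exploration algorithm can be run on the graph $H$ of any $k$-CCTP instance, so Theorem 8 applies with $k=\binom n2$. ∎

## 6 Concluding Remarks

We determined the competitive ratio of $k$-CCTP up to constant factors, for deterministic algorithms under all symmetric norms and for randomized algorithms under the $\ell_p$-norms. The value of randomization depends on the density of the blockages. For total latency, it lowers the ratio from $\Theta(k^{1/3})$ to $\Theta(k^{1/6})$ when $n\ge k^{5/6}$, but gains only a constant factor when $n$ is about $k^{2/3}$.

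The algorithm of [4] enters only through its ratio $c$, on which our upper bounds depend linearly. With Nearest Neighbor in its place, they hold with an additional factor $O(\log n)$.

Two questions remain open. The first is the randomized ratio for arbitrary symmetric norms, which may not be determined by $\varphi$ alone. The second is whether a single algorithm can attain the optimal ratio for every norm without knowing the norm or $k$.
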